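# Square and Add: A Short Convergence Proof for Level $k$ Gradient Play

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Pavel showed that Level $k$ Gradient Play tends, as $k$ grows, to an implicit scheme called the Semi-Proximal Point Method (SPPM). Their central convergence theorem bounds the local rate of SPPM in nonconvex-nonconcave zero-sum games. We prove this bound without solving the implicit update: we square the two players' equations and add them. The argument needs no matrix inverse, singular value decomposition or commutation lemma, and it controls the nonlinear remainder that the original proof drops. The printed theorem is not literally true, so we prove it with the same rate after three corrections, each of which we show to be necessary. We also give short proofs of the results on the reasoning steps, on finite $k$, and on bilinear and quadratic games.

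## 1 Introduction

Gradient descent ascent can spiral away from the solution of even a bilinear game. One remedy lets each player respond to a forecast of the opponent's next move. Level $k$ Gradient Play (Lv.$k$ GP), due to Liu and Pavel [4], refines this forecast $k$ times. Its theory has two parts. Theorem 4.1 of [4] says that the forecasts converge to the SPPM step. Theorem 5.1 says that SPPM converges locally, at a rate that improves with the interaction between the players. We prove both. The second contains the algebraic work and is our main target.

The proof in [4] computes each player's next strategy in closed form and then estimates its norm. We instead use the following identity, valid for any matrix $B$ and vectors $x,y$ of matching sizes:

$$\|x+\eta By\|^2+\|y-\eta B^Tx\|^2=\|x\|^2+\|y\|^2+\eta^2\big(\|B^Tx\|^2+\|By\|^2\big).\tag{1}$$

It holds because the cross terms $\pm2\eta\,x^TBy$ cancel. When $(x,y)$ is the next iterate, the two vectors on the left are exactly what the linearized update specifies, so nothing needs to be solved. The contributions are these.

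(i) We derive the local rate of SPPM directly from (1), for the nonlinear iteration itself (Theorem 5.1, proved in Appendix A.2).

(ii) We obtain the finite-$k$ bound from one scalar convexity inequality (Remark 5.1), and the global bounds from (1) with no remainder (Theorems 5.2 and 5.3).

(iii) We show where the printed Theorem 5.1 must be corrected (Section 6), and determine which Hessians guarantee the one-step bound with no error term (Proposition 5.1).

Our theorems and remark carry the same numbers as their counterparts in [4]. No result of [4] is used.

## 2 Related Works

Three lines of work bear on the proof. The first computes an implicit step by iterating a contraction. For the proximal point method [10], this idea appears in Nemirovski [7], and later in Azizian et al. [1], Piliouras et al. [8] and Cevher et al. [3]. Our proof of Theorem 4.1 is this standard Banach–Picard argument. It condenses the proof in [4], and we claim no new idea for it.

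The second line analyzes the linearized implicit step. Mokhtari et al. [6] work with playerwise closed forms involving $(I+\eta^2BB^T)^{-1}$ in bilinear games, and [4] uses formulas of the same kind. Schäfer and Anandkumar [11] write competitive gradient descent with one block matrix and read its Neumann series as recursive reasoning. Ma et al. [5] extend that method to many players. The work closest to ours is that of Reddi et al. [9], who extend SPPM to general-sum games. Their local theorem also treats the players jointly, but its statement leaves the denominator of the rate as a spectral quantity of the joint implicit matrix. The only earlier derivation we know of the explicit zero-sum rate for SPPM is the one in [4].

The third line is linear algebra. Identity (1) is the classical fact that $\|z+Sz\|^2=\|z\|^2+\|Sz\|^2$ for skew-symmetric $S$. It underlies the Hermitian and skew-Hermitian splitting method of Bai, Golub and Ng [2], and its spectral form gives the proximal point rate in bilinear games [1]. The identity is not new. Our contribution is to apply it to the unsolved nonlinear SPPM equations.

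## 3 Preliminaries

### 3.1 Notation

Vector norms are Euclidean and matrix norms are the induced ones. For a symmetric matrix $M$, the extreme eigenvalues are $\lambda_{\min}(M)$ and $\lambda_{\max}(M)$, and the spectral radius is $\rho(M)=\|M\|$. A joint strategy is $\omega=(\theta,\phi)\in\mathbb R^m\times\mathbb R^n$, and $\eta>0$ is the step size.

### 3.2 Problem Definition

One player chooses $\theta$ to minimize $f(\theta,\phi)$, and the other chooses $\phi$ to minimize $g(\theta,\phi)$. The game is zero-sum if $g=-f$. In that case a point is stationary if $\nabla f$ vanishes there. We use the smoothness assumption of [4].

**Assumption 3.1.** Each of $\nabla_\theta f$ and $\nabla_\phi g$ is $L$-Lipschitz in $\theta$ for fixed $\phi$, and $L$-Lipschitz in $\phi$ for fixed $\theta$.

## 4 Level $k$ Gradient Play

Given $\omega_t=(\theta_t,\phi_t)$, the players' response to a forecast $(u,v)$ is

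$$T(u,v)=\big(\theta_t-\eta\nabla_\theta f(\theta_t,v),\ \ \phi_t-\eta\nabla_\phi g(u,\phi_t)\big).$$

The reasoning steps are $\omega_t^{(0)}=\omega_t$ and $\omega_t^{(j)}=T(\omega_t^{(j-1)})$. Lv.$k$ GP moves to $\omega_t^{(k)}$. SPPM moves to a fixed point of $T$:

$$\theta_{t+1}=\theta_t-\eta\nabla_\theta f(\theta_t,\phi_{t+1}),\qquad \phi_{t+1}=\phi_t-\eta\nabla_\phi g(\theta_{t+1},\phi_t).\tag{SPPM}$$

**Theorem 4.1.** *Let Assumption 3.1 hold, and put $\Delta_{\max}=2\max(\|\nabla_\theta f(\omega_t)\|,\|\nabla_\phi g(\omega_t)\|)$. For all $k\ge1$,*

$$\|\omega_t^{(k)}-\omega_t^{(k-1)}\|\le\eta(\eta L)^{k-1}\Delta_{\max}.\tag{2}$$

*If $\eta L<1$, then for $i>j\ge0$,*

$$\|\omega_t^{(i)}-\omega_t^{(j)}\|\le\frac{\eta(\eta L)^j}{1-\eta L}\,\Delta_{\max}.\tag{3}$$

*In this case the reasoning steps form a Cauchy sequence, and their limit is the unique solution of (SPPM).*

Liu and Pavel assume $\eta L<1/2$. Under that condition, (3) gives their bound $\eta^jL^{j-1}\Delta_{\max}$.

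## 5 Convergence Property

From now on $g=-f$. Let $\omega^*=(\theta^*,\phi^*)$ be a stationary point at which $\nabla f$ is differentiable, as the linearization in [4] also requires. Write the symmetric Hessian there as

$$\nabla^2f(\omega^*)=\begin{pmatrix}A&B\\B^T&C\end{pmatrix},$$

and set

$$\alpha=\rho(I-\eta A),\qquad\beta=\rho(I+\eta C),\qquad\lambda=\min\{\lambda_{\min}(BB^T),\lambda_{\min}(B^TB)\}.$$

With $x_t=\theta_t-\theta^*$ and $y_t=\phi_t-\phi^*$, define

$$r_t=\|x_t\|^2+\|y_t\|^2,\qquad R_t=\frac{\alpha^2\|x_t\|^2+\beta^2\|y_t\|^2}{1+\eta^2\lambda}.$$

**Theorem 5.1.** *Let Assumption 3.1 hold and let $\eta L<1$.*

*(a) For every $\varepsilon>0$ there is a ball $\mathcal U$ centered at $\omega^*$ such that the SPPM step from any $\omega_t\in\mathcal U$ satisfies*

$$r_{t+1}\le R_t+\varepsilon r_t.\tag{4}$$

*(b) Suppose that*

$$\kappa:=\frac{\max(\alpha^2,\beta^2)}{1+\eta^2\lambda}<1,$$

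*and take $\varepsilon<1-\kappa$ in (a). Every SPPM trajectory starting in $\mathcal U$ stays there, satisfies (4) for all $t$, and converges to $\omega^*$ with $r_t\le(\kappa+\varepsilon)^tr_0$.*

*(c) Suppose $B\ne0$. For trajectories with $x_t\perp\ker B^T$ and $y_t\perp\ker B$ for all $t$, parts (a) and (b) hold with $\lambda$ replaced by the least nonzero eigenvalue of $BB^T$.*

The statement in [4] has an additional *kernel hypothesis*, that $B^Tx_t\ne0$ and $By_t\ne0$. Parts (a) and (b) do not need it. Our statement also differs in three other ways, and each change is necessary even under the kernel hypothesis.

1. The printed bound has $\varepsilon=0$. This can fail for nonquadratic $f$ (Section 6.1). Proposition 5.1 recovers it for every Hessian that guarantees it.
2. The printed denominator uses $\lambda_{\min}(BB^T)$. This equals $\lambda$ when $m\ge n$, and (b) then contains the printed convergence claim unchanged. For $m<n$ that claim can fail (Section 6.2). The proof in [4] reads $\lambda_{\min}$ as the least nonzero eigenvalue. The same example refutes this reading, and (c) gives a valid form of it.
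3. The printed bound is asserted along the whole trajectory even when $\kappa\ge1$. It can fail after the trajectory leaves $\mathcal U$ (Section 6.3).

Table 1 compares the two proofs.

| Task | Proof in [4] | Appendix A.2 |
|---|---|---|
| Handle the implicit step | Two eliminations, two matrix inverses | Leave it unsolved |
| Cancel cross terms | Commutation lemma, proved by SVD | $x^TBy=y^TB^Tx$ |
| Obtain the denominator | Recombine four quadratic forms using the lemma | Read it from (1) |
| Bound the nonlinear remainder | Not done | Use (3) and differentiability |

*Table 1: The steps in the two proofs of Theorem 5.1.*

The bound carries over to finitely many reasoning steps.

**Remark 5.1.** *In the setting of Theorem 5.1, fix $k\ge1$ and let $\mu=(\eta^2\lambda)^k$ and $\nu=(\eta^2\lambda_{\max}(BB^T))^k$. Put $a=(1+\nu)^2/(1-\nu)$ for odd $k$, and $a=(1-\mu)^2/(1-\nu)$ for even $k$. As $\omega_t\to\omega^*$,*

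$$\|\omega_t^{(2k)}-\omega^*\|^2\le aR_t+\nu r_t+o(r_t).$$

The coefficient $\nu$ is no larger than the coefficient $b=\nu(1-\mu)/(1-\nu)$ in [4].

When $\nabla f$ is linear there is no remainder, and the bounds are global. In the next two theorems $\omega^*=0$.

**Theorem 5.2.** *Let $f=\theta^TM\phi$ with $M$ square and invertible. For every $\eta>0$, SPPM is well defined and*

$$r_{t+1}\le\frac{r_t}{1+\eta^2\lambda_{\min}(M^TM)}.$$

**Theorem 5.3.** *Let $f=\frac12\theta^TA\theta+\theta^TB\phi+\frac12\phi^TC\phi$ with $A$ and $C$ symmetric. For every $\eta>0$, SPPM is well defined and $r_{t+1}\le R_t$.*

The factors $\frac12$ match the gradients used in the corresponding proof in [4]. No definiteness or rank condition is needed.

We close with two refinements that the results above do not depend on. Call the Hessian *aligned* if some unit vector $v$ satisfies either

$$Av=\lambda_{\min}(A)v,\quad BB^Tv=\lambda v,\qquad\text{or}\qquad Cv=\lambda_{\max}(C)v,\quad B^TBv=\lambda v.$$

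**Proposition 5.1.** *Assume the setting of Theorem 5.1.*

*(a) As $\omega_t\to\omega^*$,*

$$r_{t+1}\le\frac{\alpha^2\|x_t\|^2}{1+\eta^2\lambda_{\min}(BB^T)}+\frac{\beta^2\|y_t\|^2}{1+\eta^2\lambda_{\min}(B^TB)}+o(r_t).$$

*(b) If the Hessian is not aligned, then (4) holds with $\varepsilon=0$ on a ball centered at $\omega^*$.*

*(c) If it is aligned, then some game with the same Hessian satisfies the hypotheses of Theorem 5.1 and has $r_1>R_0$ at starting points arbitrarily near $\omega^*$.*

Part (a) is the bound in Appendix A.4 of [4], with the remainder restored. For $m=n\ge2$, part (b) covers almost every Hessian. Indeed, $\lambda$ is a simple eigenvalue of $BB^T$ and $B^TB$ for almost every $B$, and the symmetric matrices with a prescribed eigenvector form a proper subspace.

## 6 Counterexamples

Each example has the form $f=p(\theta)+\theta^TB\phi+q(\phi)$ with $B\ne0$, $L=1$ and $\omega^*=0$. We take $\eta=1/2$. The SPPM equations are exactly

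$$\theta_{t+1}+\eta B\phi_{t+1}=\theta_t-\eta\nabla p(\theta_t),\qquad\phi_{t+1}-\eta B^T\theta_{t+1}=\phi_t+\eta\nabla q(\phi_t).\tag{5}$$

We first check that the kernel hypothesis can be met. By (1), the left sides define an invertible linear map. The right sides define the identity plus a contraction, which is a homeomorphism. Hence the SPPM step is a homeomorphism. The starting points that violate the kernel hypothesis at time $t$ therefore form a closed nowhere dense set, being the preimage of two proper subspaces. By Baire's theorem, a dense set of starting points satisfies the hypothesis for all $t$. It thus suffices to show failure on an open set of starting points whose closure contains $0$.

### 6.1 The Error Term

Let $m=n=1$ and $f=\theta\phi+\sin\theta-\theta$. Then $A=C=0$ and $B=1$, so the printed bound says $\frac54r_1\le r_0$. But (1) and (5) give

$$\tfrac54r_1=\big(\theta_0+\tfrac12(1-\cos\theta_0)\big)^2+\phi_0^2>r_0\qquad\text{for }0<\theta_0<2\pi.$$

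### 6.2 The Denominator

Let $m=1$, $n=2$, $\phi=(u,v)$ and $f=\theta u+v^2/20$. Then $\alpha=1$, $\beta=21/20$ and $BB^T=1$. The printed convergence condition holds, since $(21/20)^2<5/4$. Yet $v_t=(21/20)^tv_0$, so every trajectory with $v_0\ne0$ diverges.

### 6.3 The Neighborhood

Let $m=n=1$ and $f=\theta\phi-h(\theta)+h(\phi)$, where $h$ is even, $h'(s)=s/2$ on $[0,1]$, and $h'(s)=s-1/2$ for $s\ge1$. Then $\alpha=\beta=5/4$ and $R_t=\frac54r_t$. By (1) and (5),

$$r_{t+1}=\tfrac45\Big[\big(\theta_t+\tfrac12h'(\theta_t)\big)^2+\big(\phi_t+\tfrac12h'(\phi_t)\big)^2\Big]\ge\tfrac54r_t.$$

Every nonzero trajectory therefore tends to infinity. Since $h'(s)-s$ is bounded, $r_{t+1}/r_t\to9/5$. Thus (4) eventually fails for each $\varepsilon<11/20$, however near $0$ the trajectory starts.

## 7 Conclusion and Future Work

The denominator $1+\eta^2\lambda$ in the rate of SPPM comes from one cancellation between the two players' equations. Using that cancellation before solving the equations removes the matrix algebra from the proof. The cancellation relies on the zero-sum structure. A natural next question is how much of the gain survives in the general-sum setting of [9].

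## A Appendix

### A.1 Proof of Theorem 4.1

Each component of $T$ depends on only one of its two arguments. Assumption 3.1 therefore gives

$$\|T(u,v)-T(\tilde u,\tilde v)\|^2\le(\eta L)^2\big(\|v-\tilde v\|^2+\|u-\tilde u\|^2\big).$$

So $T$ is $\eta L$-Lipschitz. Together with $\|T(\omega_t)-\omega_t\|\le\eta\Delta_{\max}$, this gives (2). If $\eta L<1$, summing the geometric series gives (3). The limit is a fixed point of $T$ by continuity, and a contraction has at most one fixed point. ∎

### A.2 Proof of Theorem 5.1

Translate so that $\omega^*=0$. Write $z=(x,y)$ for the current iterate and $z'=(x',y')$ for the next. Since $\nabla f(0)=0$, we have $\Delta_{\max}=O(\|z\|)$. Hence $z'=O(\|z\|)$, by (3) with $j=0$ and $i\to\infty$. Expanding $\nabla f$ to first order at $0$ now turns (SPPM) into

$$\begin{aligned}x'+\eta By'&=(I-\eta A)x+o(\|z\|),\\ y'-\eta B^Tx'&=(I+\eta C)y+o(\|z\|).\end{aligned}\tag{6}$$

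Take squared norms and add. By (1),

$$\|z'\|^2+\eta^2\big(\|B^Tx'\|^2+\|By'\|^2\big)=\|(I-\eta A)x\|^2+\|(I+\eta C)y\|^2+o(\|z\|^2).\tag{7}$$

The left side is at least $(1+\eta^2\lambda)\|z'\|^2$. The right side is at most $\alpha^2\|x\|^2+\beta^2\|y\|^2+o(\|z\|^2)$. This proves (a).

For (b), inequality (4) gives $r_{t+1}\le(\kappa+\varepsilon)r_t$ whenever $\omega_t\in\mathcal U$. So $\omega_{t+1}\in\mathcal U$, and induction applies.

For (c), the matrices $BB^T$ and $B^TB$ have the same nonzero eigenvalues. When $x'\perp\ker B^T$ and $y'\perp\ker B$, the lower bound on the left side of (7) therefore holds with the least of these in place of $\lambda$. ∎

### A.3 Proof of Remark 5.1

Keep the notation of A.2, and set

$$K=\begin{pmatrix}0&-\eta B\\ \eta B^T&0\end{pmatrix},\qquad H=\begin{pmatrix}BB^T&0\\0&B^TB\end{pmatrix},\qquad\text{so that }K^2=-\eta^2H.$$

Let $d_j=\omega_t^{(j)}-z'$. Since $T$ is a contraction fixing $z'$, we have $\|d_j\|\le\|d_0\|=O(\|z\|)$. Expanding $d_j=T(\omega_t^{(j-1)})-T(z')$ to first order gives $d_j=Kd_{j-1}+o(\|z\|)$. After $2k$ steps,

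$$\omega_t^{(2k)}=z'+(-\eta^2H)^k(z-z')+o(\|z\|).$$

In an orthonormal eigenbasis of $H$, the $i$-th coordinate of the main term is $(1-s)z_i'+sz_i$, where $s$ is the corresponding eigenvalue of $(-\eta^2H)^k$. Thus $s=(-1)^k|s|$ and $\mu\le|s|\le\nu$. Also $\nu<1$, because $\|B\|\le L$. Convexity of the square, with weights $1-|s|$ and $|s|$, gives

$$\big((1-s)z_i'+sz_i\big)^2\le\frac{(1-s)^2}{1-|s|}(z_i')^2+|s|z_i^2\le a(z_i')^2+\nu z_i^2.$$

Sum over $i$ and apply Theorem 5.1(a). ∎

### A.4 Proof of Theorems 5.2 and 5.3

For quadratic $f$ and any $\eta>0$, (SPPM) is the system (6) with no remainder. By (1), the left side of this system is an injective linear function of $z'$, so there is exactly one solution. Equation (7) holds with no remainder and gives $r_{t+1}\le R_t$. Theorem 5.2 is the case $A=C=0$, $B=M$. ∎

### A.5 Proof of Proposition 5.1

Use $K$ and $H$ from A.3, and put $w=((I-\eta A)x,(I+\eta C)y)$. Then (6) reads $(I-K)z'=w+o(\|z\|)$. Since $(I-K)(I-K)^T=I+\eta^2H$,

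$$\|z'\|^2=w^T(I+\eta^2H)^{-1}w+o(\|z\|^2).\tag{8}$$

Bounding the two diagonal blocks separately proves (a).

For (b), consider the following inequalities between quadratic forms in $z$:

$$w^T(I+\eta^2H)^{-1}w\le\frac{\|w\|^2}{1+\eta^2\lambda}\le R_t.$$

The matrices $I-\eta A$ and $I+\eta C$ are positive definite, because $\|A\|,\|C\|\le L$. Equality on the right therefore forces $Ax=\lambda_{\min}(A)x$, $Cy=\lambda_{\max}(C)y$ and $w=(\alpha x,\beta y)$. Equality on the left then forces $BB^Tx=\lambda x$ and $B^TBy=\lambda y$. If the Hessian is not aligned, both equalities hold only at $z=0$. So $R_t-w^T(I+\eta^2H)^{-1}w$ is positive definite, and it absorbs the remainder in (8) near $0$.

For (c), suppose $v$ satisfies the first alignment condition. Take the quadratic game of Theorem 5.3 and add $\delta(\sin(v^T\theta)-v^T\theta)$, where $\delta>0$ and $\eta(L+\delta)<1$. The Hessian at $0$ is unchanged, and Assumption 3.1 holds with constant $L+\delta$. From $z=(sv,0)$ with $0<s<2\pi$, equation (5) gives

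$$(I-K)z'=\big((\alpha s+\eta\delta(1-\cos s))v,\ 0\big).$$

The right side is an eigenvector of $H$ with eigenvalue $\lambda$. Hence

$$r_1=\frac{(\alpha s+\eta\delta(1-\cos s))^2}{1+\eta^2\lambda}>\frac{\alpha^2s^2}{1+\eta^2\lambda}=R_0.$$

Under the second alignment condition, add $\delta(v^T\phi-\sin(v^T\phi))$ instead and start from $(0,sv)$. The same calculation applies with $\beta$ in place of $\alpha$. ∎
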